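# An Elementary Error Guarantee for Random Hypothesis Subspace Sampling based on Dimension Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the training error guarantee for Random Hypothesis Subspace Sampling (RHSS), the main theorem of Cao & Lan (2022). The existing proofs combine a singular value bound for random matrices, the metric entropy of the Grassmannian, and a uniformity assumption on a covering. Our proof needs none of the three. It uses the Cauchy–Schwarz inequality and follows the dimension of the sampled span. The resulting theorem has the same conclusion, explicit constants and one assumption fewer.

## 1. Introduction

Randomized learners replace part of an optimization by random sampling. RHSS (Cao & Lan, 2022) does so for an arbitrary hypothesis class: it draws $k$ hypotheses and fits their best linear combination to $n$ labeled instances. The main result of that paper, Theorem 4.6, bounds the probability that the training error exceeds $\varepsilon$ by a sum $\delta_1+\delta_2$ of two exponential terms.

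The known proof waits for a sampled subspace to land near the label vector. This is a rare event, and estimating its probability accounts for most of the machinery.

Our observation is that this event need not be studied. The sampled prediction vectors span all of $\mathbb R^n$ after a number of draws that is linear in $n$, and from then on the training error is zero. The term $\delta_2$, in contrast, stays near one until $k$ is exponential in $n$. Comparing these two scales proves the theorem.

Section 2 discusses earlier work and Section 3 recalls the framework. Section 4 gives the analysis and Section 5 concludes. The complete proof consists of the three steps in Section 4.2 and the two paragraphs in Appendices A and B.

## 2. Related Work

### 2.1. Grassmannian Covering

Cao & Lan (2022) first argue that the prediction vectors are linearly independent, using a singular value bound from Vershynin (2010). They then group the vectors into subspaces, bound the error by a distance on the Grassmannian, and apply the covering estimate of Szarek (1982). Their Assumption 4.5 requires a sampled subspace to be uniformly distributed over the balls of a covering.

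The independence step cannot hold when $k>n$. A recent revision (Cao & Lan, 2026) repairs it by changing the moment conditions and restricting to $k<n$, and keeps the rest of the argument. These are the only proofs we know of. Ours uses neither linear independence nor a covering, and it yields both versions of the theorem.

### 2.2. Rank of Random Matrices

It is well known that linearly many sufficiently nondegenerate random vectors span $\mathbb R^n$. Tropp (2018, Fact 5.1) records this under a fourth moment condition, as a consequence of the lower tail inequality of Oliveira (2016). Full rank is also the usual route to exact fitting with random features (Huang et al., 2006; Becchetti et al., 2026).

We claim no novelty for our two lemmas. The first is the second moment argument of Paley & Zygmund (1932). The second reveals one vector at a time, a technique that goes back at least to Komlós (1967). Our contribution is to show that these two facts already imply the RHSS guarantee.

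## 3. The RHSS-based Learning Framework

Fix a labeled set $(x_1,y_1),\dots,(x_n,y_n)$, and write $\tilde y=[y_1,\dots,y_n]^T$ and $r=\|\tilde y\|$. We assume $r>0$, since otherwise the error is zero.

**Framework 1** (Cao & Lan, 2022).

1. Draw $h_1,\dots,h_k$ independently from a distribution on the hypothesis class.
2. Form the prediction vectors $\tilde h_i=[h_i(x_1),\dots,h_i(x_n)]^T$.
3. Choose $\alpha\in\mathbb R^k$ minimizing $\|\sum_i\alpha_i\tilde h_i-\tilde y\|^2$, and return $f=\sum_i\alpha_ih_i$.

The vectors $\tilde h_i$ are i.i.d. copies of a random vector $\tilde h\in\mathbb R^n$. Let $V_j$ be the span of the first $j$ of them, with $V_0=\{0\}$. Whichever minimizer is chosen, the training error is

$$er_n(f)=\frac1n\sum_{i=1}^n[f(x_i)-y_i]^2=\frac1n\min_{v\in V_k}\|v-\tilde y\|^2. \tag{1}$$

## 4. Theoretical Analysis of RHSS

### 4.1. Preliminaries

We use one property of the sampling distribution: for some $p\in(0,1]$,

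$$\Pr\{\langle\tilde h,u\rangle\ne0\}\ge p\qquad\text{for every }u\ne0. \tag{2}$$

Cao & Lan (2022) assume that $\Sigma=\mathbb E[\tilde h\tilde h^T]$ is invertible and that $\tilde h$ is sub-Gaussian. The latter means that the sub-Gaussian norm

$$L=\sup_{\|u\|=1}\ \sup_{q\ge1}\ q^{-1/2}\big(\mathbb E|\langle\tilde h,u\rangle|^q\big)^{1/q}$$

is finite. These conditions imply (2), as shown in Appendix A.

**Lemma 4.1.** *If $\tilde h$ has sub-Gaussian norm $L<\infty$ and $\Sigma$ has least eigenvalue $\lambda>0$, then (2) holds with $p=\lambda^2/(16L^4)$.*

Under (2), each draw has chance at least $p$ of enlarging a span that is not yet full. This gives the next lemma, proved in Appendix B.

**Lemma 4.2.** *If (2) holds, then $\Pr\{V_k\ne\mathbb R^n\}\le2^ne^{-pk/2}$.*

### 4.2. The Error Guarantee

**Theorem 4.3.** *Suppose (2) holds, as it does whenever $\tilde h$ is sub-Gaussian and $\Sigma$ is invertible. Set $a=c=1$ and $b=p^2/100$. Then for all $n,k\ge1$ and $\varepsilon>0$, every output $f$ of Framework 1 has $er_n(f)\le\varepsilon$ with probability at least $1-\delta_1-\delta_2$, where*

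$$\delta_1=2\exp\!\big(-b(\sqrt k-a\sqrt n)^2\big),\qquad \delta_2=\exp\!\Big(-k\Big(\frac{\sqrt{n\varepsilon}}{2cr}\Big)^{n-1}\Big).$$

*Proof.* We make a reduction and then treat large and small $k$. Put $m=8/p\ge8$.

**Step (i): Reduction.**

Taking $v=0$ in (1) gives $er_n(f)\le r^2/n$, so we may assume $n\varepsilon<r^2$. Since $b\le(\ln2)/m^2$ and $(\sqrt k-\sqrt n)^2\le\max(k,mn)$,

$$\delta_1\ge2^{\,1-\max(k,mn)/m^2}. \tag{3}$$

**Step (ii): The case $k\ge mn$.**

By (1), the error is zero when $V_k=\mathbb R^n$. Hence Lemma 4.2 and (3) give

$$\Pr\{er_n(f)>\varepsilon\}\le2^ne^{-4k/m}\le2^{-3k/m}\le\delta_1.$$

**Step (iii): The case $k<mn$.**

It suffices to show that $\delta_1+\delta_2\ge1$. By (3) we have $\delta_1\ge2^{1-n/m}$, which is at least one if $n\le m$.

If $n>m$, then $k<n^2\le2^{3n/4}$. The last inequality holds for all $n\ge8$, because it is an equality at $n=8$ and $(9/8)^2<2^{3/4}$. Using $1-e^{-t}\le t$ and $n\varepsilon<r^2$, we get

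$$1-\delta_2\le k\,2^{1-n}\le2^{1-n/4}\le2^{1-n/m}\le\delta_1.\qquad\square$$

#### 4.2.1. Implications of Theorem 4.3

**The original theorem.** Theorem 4.6 of Cao & Lan (2022) asserts the same bound under the conditions of Lemma 4.1 together with their Assumption 4.5. Its constants $a,b$ are unspecified functions of $L$ and $\Sigma$, and its $c$ is universal. Here $a$ and $c$ are universal, $b$ depends only on $L$ and $\lambda$, and Assumption 4.5 is not needed. So Theorem 4.3 contains the original statement.

The proof uses only $a^2\le m$ and $c\ge1$. Since $p$ may be decreased in (2), it also allows any prescribed $a>0$ and $c\ge1$.

**The revised theorem.** Cao & Lan (2026) assume that $\Sigma$ is invertible, that $\tilde h\ne0$ almost surely, and that $g=\sqrt n\,\Sigma^{-1/2}\tilde h/\|\Sigma^{-1/2}\tilde h\|$ is isotropic and sub-Gaussian. Now $\langle\tilde h,u\rangle\ne0$ exactly when $\langle g,\Sigma^{1/2}u\rangle\ne0$. So Lemma 4.1 applied to $g$ gives (2), with $p$ depending only on the sub-Gaussian norm of $g$. Their term $\delta_1=2\exp(-b(\sqrt n-a\sqrt k)^2)$ equals ours at $a=1$, so the revised theorem follows as well.

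**The range of small $k$.** In Step (iii), which includes all $k<n$, the bound holds because it is not positive. Its weakness in this range comes from $\delta_2$, whatever $a$ and $b$ are. For $c\ge1$ and $n\varepsilon<r^2$, we always have

$$1-\delta_1-\delta_2\le k\,2^{1-n}.$$

The original constant satisfies $c\ge\sqrt2$, as their covering bound shows at $r=1$ and radius $\sqrt2$. The original guarantee therefore needs $k\ge2^{n-2}$ to reach confidence $1/2$. Lemma 4.2 gives zero error with probability at least $1-\delta$ as soon as $k\ge(2/p)(n\ln2+\ln(1/\delta))$.

#### 4.2.2. Extension to Arbitrary $a$ and $b$

This section is not part of the proof of Theorem 4.3. It shows that if the covering assumption is kept, then $\delta_1$ can be removed, so the choice of $a$ and $b$ no longer matters.

Give two lines through the origin, with unit vectors $u$ and $v$, the distance $r\min_\pm\|u\pm v\|$. Let $N$ be the least number of balls of radius $\eta=\sqrt{n\varepsilon}/2$ that cover all such lines. The original proof ultimately uses Assumption 4.5 in the following form.

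**Assumption 4.4.** The vector $\tilde h$ is almost surely nonzero, and for some covering by $N$ such balls, its line falls in each ball with probability at least $1/N$.

**Proposition 4.5.** *Under Assumption 4.4, $\Pr\{er_n(f)>\varepsilon\}\le\delta_2$ with $c=5$.*

The proof is in Appendix C. It is the covering step of Cao & Lan restricted to lines, with the standard volume estimate in place of Szarek's theorem.

## 5. Conclusion

The RHSS guarantee follows from the fact that the sampled span keeps growing until it is the whole space. This removes singular values, metric entropy and the uniformity assumption from the analysis. It also shows that the guarantee does not account for the good performance reported for $k\ll n$, which calls for a different kind of bound.

## A. Proof of Lemma 4.1

We may take $\|u\|=1$. Put $Z=\langle\tilde h,u\rangle$. Then $\mathbb EZ^2=u^T\Sigma u\ge\lambda$, and taking $q=4$ in the definition of $L$ gives $\mathbb EZ^4\le16L^4$. By Cauchy–Schwarz,

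$$\lambda^2\le\big(\mathbb E[Z^2\mathbf 1_{\{Z\ne0\}}]\big)^2\le16L^4\Pr\{Z\ne0\}.\qquad\square$$

## B. Proof of Lemma 4.2

Let $W_j=2^{\,n-\dim V_j}$ if $V_j\ne\mathbb R^n$, and $W_j=0$ otherwise. This sequence never increases. Condition on the first $j$ draws. If $V_j\ne\mathbb R^n$, apply (2) to a nonzero $u$ orthogonal to $V_j$. With probability at least $p$ we have $\tilde h_{j+1}\notin V_j$, and then $W_{j+1}\le W_j/2$. Hence $\mathbb EW_{j+1}\le(1-p/2)\,\mathbb EW_j$. Since $W_0=2^n$,

$$\Pr\{V_k\ne\mathbb R^n\}\le\mathbb EW_k\le2^n(1-p/2)^k\le2^ne^{-pk/2}.\qquad\square$$

## C. Proof of Proposition 4.5

As before, assume $n\varepsilon<r^2$, so that $t=\eta/r<1/2$. Fix a ball of the covering that contains the line of $\tilde y$. If the line of some $\tilde h_i$ falls in this ball, then a multiple of $\tilde h_i$ lies within $2\eta$ of $\tilde y$, and (1) gives $er_n(f)\le\varepsilon$. The failure probability is thus at most $(1-1/N)^k\le e^{-k/N}$.

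To bound $N$, consider any $M$ lines at pairwise distances greater than $\eta$. The Euclidean balls of radius $t/2$ about their $2M$ unit vectors are disjoint and lie in the shell $1-t/2\le\|z\|\le1+t/2$. Comparing volumes,

$$2M(t/2)^n\le(1+t/2)^n-(1-t/2)^n\le nt(1+t/2)^{n-1}.$$

A maximal family of such lines gives the centers of a covering. Using $n\le2^{n-1}$ and $t<1/2$, we obtain

$$N\le n(1+2/t)^{n-1}\le(5/t)^{n-1}.$$

Therefore $e^{-k/N}\le\exp\big(-k(\sqrt{n\varepsilon}/(10r))^{n-1}\big)$, which is $\delta_2$ with $c=5$. $\square$
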